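# The Worst-Case Loss of Expert-Supervised Reinforcement Learning under Dirichlet Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Expert-Supervised Reinforcement Learning (ESRL) overrules an expert only where the posterior probability that the new action is no better is below a level $\alpha$. We determine, to leading order, how much protection this gives. We study ESRL with exact posterior probabilities and a known deterministic expert, in time-homogeneous tabular MDPs with horizon $\tau$ and rewards in $[0,1]$. Transition rows are independent, and each is either known or Dirichlet on a known support with weights at least $w$. Over such problems of all sizes, the largest expected loss relative to the expert is

$$\Big(\tau-\frac{\log(1/\alpha)}{\psi(w+1)-\log w}\Big)_++o(\tau),$$

for fixed $w$ and uniformly in $\alpha$, where $\psi$ is the digamma function. Protecting a fixed fraction of the horizon therefore requires an exponentially small $\alpha$. For small $\alpha$, our example also defeats the comparison of credible intervals. The examples use states that the data rarely reach. Conditioning each test on arrival at its state bounds the loss by $\alpha\tau(\tau+1)/2$ for every posterior.

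## 1 Introduction

An offline learner that may fall back on an expert has a natural safeguard: change an action only when the evidence for the change is strong. Sonabend-W, Lu, Celi, Cai and Szolovits [1] build this into dynamic programming. Their method, ESRL, runs a posterior test at every state and time. They offer the level $\alpha$ as a measure of risk aversion and the posteriors of the $Q$ values as an explanation of each decision. They also propose comparing credible intervals as an extension.

We ask what these statewise tests guarantee about the whole policy, for Dirichlet transition models and exact posterior probabilities. Let $w$ bound the Dirichlet weights from below and put $\kappa(w)=\psi(w+1)-\log w$. To leading order, the tests protect the first $\log(1/\alpha)/\kappa(w)$ steps of an episode, and in the worst case the reward of all later steps is lost. For flat priors, $\kappa(1)=1-\gamma\approx0.423$, where $\gamma$ is Euler's constant. The upper bound covers every policy whose deviations pass the tests. ESRL itself attains the lower bound.

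A clinical picture conveys the difficulty. Suppose a patient's history passes through $k$ branching stages with unknown probabilities. Call a history *common* if its steps have high true probability. Suppose the standard treatment works for common histories and a new treatment works for the others. Any history named in advance is common with exponentially small posterior probability, so every test endorses the new treatment. However, almost all patients who arrive have common histories, and the new treatment fails them.

This picture ties the treatment effect to the branching probabilities, while a conjugate prior makes all rows independent. Our main construction creates the tie through the dynamics. The MDP revisits a few earlier stages and measures how common the history was. Since a revisit erases the memory held in the state, the running tally is stored in the clock.

**Safe Policy Improvement.** Guarantees relative to a baseline commonly divide an error probability among states or state-action pairs [2, 3]. In the Bayesian setting, Lobo et al. [4] use level $\delta/S$ at each of $S$ states to get overall confidence $1-\delta$. These are sufficient conditions that become more demanding as $S$ grows. Our upper bound does not involve $S$, and our lower bound matches its leading constant. We know of no earlier determination of this worst-case loss.

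**Arrival as Evidence.** The closest work is by Su and Petrik [6]. They observe that backward induction with fixed model weights [5] ignores what a visit to a state reveals about the model. They correct this with occupancy weights and prove monotone improvement in expected return. Proposition 4.3 uses their weights. Ghosh et al. [7] give other examples in which the optimal policies of individual models are poor guides under a posterior. We show that ignoring arrival can cost almost the whole horizon even with independent conjugate rows and nearly unanimous statewise evidence, and we find the exponential scale of $\alpha$ at which this stops.

**Testing After Selection.** The change of measure in our upper bound is the max-information argument of Dwork et al. [8] and Rogers et al. [9]. We combine it with a concentration bound for the information in a trajectory that may reuse rows. The digamma formulas involved are classical [10], and $1-\gamma$ is also known as the supremum of the subentropy [11].

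## 2 Problem Set-up

We use the model of [1]. An MDP $M$ has $S$ states, $A$ actions, a known initial distribution and horizon $\tau$. Its transition rows $P_a^M(\cdot|s)$ and mean rewards $\bar R^M(s,a)\in[0,1]$ do not depend on time. Policies are deterministic maps $(s,t)\mapsto a$. We write $V^M_{\mu,t}$ and $Q^M_{\mu,t}$ for the value functions of $\mu$, and $V^M_\mu$ for its value from the initial distribution.

The expert policy $\pi$ is known. The data $\pmb D_T$ consist of $T$ episodes in which each expert action is independently replaced by a uniform action with probability $\epsilon$.

A *problem* consists of these objects and a distribution over $M$. For $w>0$, let $\mathcal D_w$ be the class of problems in which:

- the transition rows are independent;
- each row is known, or is Dirichlet on a known support with all weights at least $w$;
- the reward parameters have any law and are independent of the rows.

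Conditioning on data preserves $\mathcal D_w$. Until Section 4 we suppress the data and write $\mathbb P,\mathbb E$ for the current posterior.

ESRL builds a policy $\mu^\alpha$ backwards in time. At $(s,t)$ it picks the action $\hat\mu(s,t)$ most likely to maximize $Q^M_{\mu^\alpha,t}(s,\cdot)$, breaking ties in a fixed order. It then sets

$$\mu^\alpha(s,t)=\begin{cases}\hat\mu(s,t)&\text{if }\ \mathbb P\big(Q^M_{\mu^\alpha,t}(s,\hat\mu(s,t))\le Q^M_{\mu^\alpha,t}(s,\pi(s,t))\big)<\alpha,\\ \pi(s,t)&\text{otherwise.}\end{cases}\tag{1}$$

This is the rule of [1, Section 3] with exact probabilities. We do not analyze its Monte Carlo implementation.

For any policy $\mu$, let $H_0(s,t)$ be the event $Q^M_{\mu,t}(s,\mu(s,t))\le Q^M_{\mu,t}(s,\pi(s,t))$. Call $\mu$ **$\alpha$-certified** if $\mathbb P(H_0(s,t))\le\alpha$ whenever $\mu(s,t)\ne\pi(s,t)$. The policy $\mu^\alpha$ is $\alpha$-certified. Define

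$$\mathrm{Loss}(\mu)=\mathbb E\big[V^M_\pi-V^M_\mu\big],\qquad L_w(\tau,\alpha)=\sup\mathrm{Loss}(\mu^\alpha),$$

where the supremum is over problems in $\mathcal D_w$ with horizon $\tau$. Problems with one action show that $L_w\ge0$. Logarithms are natural, and $\kappa=\kappa(w)$.

## 3 The Worst-Case Loss of ESRL

We first bound the loss of certified policies and then give matching examples. All proofs are in the appendices.

**The First Mistake.** Call $(s,t)$ a *mistake* of $\mu$ in $M$ if $Q^M_{\mu,t}(s,\mu(s,t))<Q^M_{\mu,t}(s,\pi(s,t))$. Draw $M$ from the posterior and run the expert in $M$, obtaining states $s_1,s_2,\dots$. Let $\sigma$ be the first $t\le\tau$ for which $(s_t,t)$ is a mistake, with $\sigma=\tau+1$ if there is none.

**Lemma 3.1.** *For every $M$ and $\mu$,*
$$V^M_\pi-V^M_\mu\le\sum_{t=1}^\tau\mathbb P(\sigma\le t\mid M).$$

Certification bounds the probability of a mistake at a fixed state. The state $s_t$, however, depends on $M$. To measure this dependence, let $h_n=(s_1,\dots,s_{n+1})$ and

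$$\iota_n=\log\frac{\mathbb P(h_n\mid M)}{\mathbb P(h_n)}.$$

**Lemma 3.2.** *For every problem in $\mathcal D_w$, every $0\le n<\tau$ and every $y>0$,*
$$\mathbb P(\iota_n>\kappa n+y)\le\frac{9n}{4y^2}.$$

A trajectory thus gathers information at rate at most $\kappa$. It needs about $\log(1/\alpha)/\kappa$ steps to find a state where a test has erred.

**Reversing Every Test.** The next theorem shows that this many steps suffice, and that one error can then cost almost all remaining reward.

**Theorem 3.3 (Reversal).** *Fix $w>0$ and $\eta\in(0,1/4)$. There are $\alpha_0\in(0,1/2)$ and $C$, depending only on $w$ and $\eta$, with the following property. For each $\alpha\in(0,\alpha_0]$ there is an integer*
$$k\le(1+\eta)\frac{\log(1/\alpha)}{\kappa}+C$$
*such that, for every $\tau\ge k+C$, some problem in $\mathcal D_w$ satisfies (a)–(c) with $H=\tau-k$. The problem has known rewards, at most $\alpha^{-C}$ states, at most $C$ actions, and a designated set of decision states.*

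*(a) Every $\alpha$-certified policy agrees with $\pi$ outside the decision states and visits exactly one decision state, at time $k+2$. The action values $Q^M(s,a)$ of decision states at that time are the same for all such policies.*

*(b) For each decision state $s$, with posterior probability greater than $1-\alpha/2$,*
$$Q^M(s,\pi(s,k+2))\le\eta H\quad\text{and}\quad Q^M(s,a)\ge(1-\eta)H\ \text{ for all other actions }a.$$
*In particular, ESRL deviates at every decision state at time $k+2$.*

*(c) Every $\alpha$-certified policy $\mu$ that makes these deviations has $\mathrm{Loss}(\mu)\ge(1-2\eta)H$.*

The problem is a tree with Dirichlet rows, followed by an audit of the path taken. For a leaf $z=(z_1,\dots,z_k)$, write $z_{<i}=(z_1,\dots,z_{i-1})$. Split the levels $1,\dots,k$ into consecutive blocks $I_1,\dots,I_m$ of equal size, with $I_1$ the deepest. The constants $m,n,\delta$ and the score $\phi$ are chosen in Appendix B.1. None depends on $k$.

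> **Algorithm 1: Audit of a leaf $z$**
>
> 1. For $r=1,\dots,m$:
>    - choose $i$ uniformly from $I_r$;
>    - draw a child of $z_{<i}$ independently $n$ times;
>    - let $N_r$ count the draws with label $z_i$.
> 2. Report *common* if $\frac1m\sum_r\phi(N_r/n)>\kappa-3\delta$, and *rare* otherwise.

The expert's action pays off when the report is *common*. The other actions pay off when it is *rare*.

By (b), the equal-tailed $(1-\alpha)$ credible intervals of the two values are separated by at least $(1-2\eta)H$. Consider the rule that deviates exactly when an action's interval lies strictly above the expert's. It is $\alpha$-certified by a union bound, so it suffers the loss in (c). Requiring in addition a positive posterior mean advantage does not prevent these deviations either.

**Larger Levels.** When $\alpha$ is bounded away from zero, a simpler example accumulates many small losses.

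**Lemma 3.4.** *Fix $w>0$, $\alpha_0\in(0,1/2)$ and $\eta\in(0,1)$. There is $C$ such that, for all $\alpha\in[\alpha_0,1]$ and $\tau>C$, some problem in $\mathcal D_w$ with two actions and at most $C$ states has $\mathrm{Loss}(\mu^\alpha)\ge(1-\eta)(\tau-C)$.*

Together these results determine the worst case.

**Theorem 3.5 (Worst-Case Loss).** *Fix $w>0$ and put $\Lambda(\tau,\alpha)=\big(\tau-\log(1/\alpha)/\kappa\big)_+$. For every problem in $\mathcal D_w$, every $\alpha\in(0,1]$ and every $\alpha$-certified policy $\mu$,*
$$\mathrm{Loss}(\mu)\le\Lambda(\tau,\alpha)+7\sqrt\tau/\kappa.$$
*Moreover,*
$$\lim_{\tau\to\infty}\ \sup_{\alpha\in(0,1]}\frac{|L_w(\tau,\alpha)-\Lambda(\tau,\alpha)|}{\tau}=0.$$

For fixed $x\in(0,1)$, the threshold for guaranteeing a loss of at most $x\tau$ on $\mathcal D_w$ is therefore $\alpha=\exp\{-(1-x+o(1))\kappa\tau\}$. Any level that decreases subexponentially in $\tau$ allows a loss of $(1-o(1))\tau$.

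## 4 Offline Data and a Corrected Test

We now let ESRL use the posterior given $\pmb D_T$, and average its loss over both $M$ and the data.

**Theorem 4.1.** *Take a problem in $\mathcal D_w$ with horizon $\tau$, $S$ states and $A\ge2$ actions, on which ESRL without data has loss $L_0$. Let $T\ge1$ and $\delta\in(0,1)$. There are problems in $\mathcal D_w$ of each of the following sizes on which ESRL has loss at least $L_0-2\delta\tau$ after $T$ episodes:*

*(a) for any $\epsilon\in[0,1]$, horizon $\tau$ and $\lceil T/\delta\rceil S$ states;*

*(b) for $\epsilon>0$, horizon $\tau+n_0$ and $S+n_0+1$ states, where $n_0=\lceil(2/\epsilon)\log(T/\delta)\rceil$.*

*Consequently, the worst-case loss over priors in $\mathcal D_w$ equals $L_w(\tau,\alpha)$ for every $T$ and $\epsilon$.*

This also limits regret guarantees. The oracle of [1] plays either the expert's action or a greedy action under the true model. It makes no mistakes, so its value is at least $V^M_\pi$ by Lemma 3.1. Fix $\alpha$, $\epsilon>0$ and $\eta$, and combine Lemma 3.4 with part (b) at total horizon $\tau=\lceil\log^2T\rceil$. For large $T$, the expected regret of rule (1) is at least $(1-\eta)\tau T$, with $A=2$ and $S=O(\log T)$. The rate $\tau S\sqrt{AT\log(SAT)}$, stated for the sampled algorithm in [1, Theorem 3.4], therefore cannot hold for rule (1) over all problems.

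With a noiseless expert and small $\alpha$, a large loss does require the number of states to grow with $T$.

**Proposition 4.2.** *Let $\epsilon=0$ and $T\ge1$, with any prior. If $\mu$ is chosen from $\pmb D_T$ and is $\alpha$-certified under the posterior, then*
$$\mathrm{Loss}(\mu)\le\frac{\alpha\tau(\tau+1)}2\Big(3+\frac{8S\log(1/\alpha)}T\Big).$$

**Testing Conditionally on Arrival.** Let $d^M_t(s)$ be the probability that the expert is at $s$ at time $t$ in $M$. Weighting models by this quantity, as in [6], removes the exponential requirement.

**Proposition 4.3.** *For any posterior, suppose that every deviation of $\mu$ satisfies*
$$\mathbb E\big[d^M_t(s)\,I(H_0(s,t))\big]\le\alpha\,\mathbb E\big[d^M_t(s)\big].\tag{2}$$
*Then $\mathbb E\big[(V^M_\pi-V^M_\mu)_+\big]\le\alpha\tau(\tau+1)/2$.*

The weights require one forward pass per model. They do not depend on $\mu$, so backward induction proceeds as before. A level of order $x/\tau$ now guarantees a loss of at most $x\tau$.

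If a problem in $\mathcal D_w$ has a separate layer of states for each time, then $d_t^M(s)$ is independent of $H_0(s,t)$, and certification already implies (2). The exponential requirement in Theorem 3.5 thus comes from rows that can be used at more than one time.

## 5 Conclusion

On $\mathcal D_w$, exact statewise tests at level $\alpha$ protect $\log(1/\alpha)/\kappa(w)$ steps to leading order. For small $\alpha$, comparing credible intervals fails on the same example as ESRL. Conditioning on arrival reduces the required level from exponentially small to inversely proportional to the horizon.

Our lower bounds use priors with known sparse supports, and Theorem 3.3 uses a time-dependent expert. Its constants are large. We have not determined the worst case for stationary experts or full-support priors, nor the exact order of the $o(\tau)$ term.

## Broader Impact

Statewise posterior plots may be shown to clinicians as grounds for changing a treatment. Theorem 3.3 shows that such plots can be decisive at every decision and still support a harmful policy. The examples are artificial and say nothing about the sepsis policies in [1]. They do support evaluating the whole policy, as in [1, Section 4], before it is used.

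# Supplementary Material

## A Supporting Lemma

**Lemma A.1.** *If $p$ is Dirichlet with weights $(u_j)$ and $U=\sum_ju_j$, then*
$$\mathbb E\log p_j=\psi(u_j)-\psi(U),\qquad \mathrm{Cov}(\log p_i,\log p_j)=\psi'(u_j)I(i=j)-\psi'(U).$$
*The function $\psi'$ is positive and decreasing, with $\psi'(x)\le1/x+1/x^2$. The function $\kappa(x)$ is positive and decreases to zero.*

*Proof.* The moment formulas follow by differentiating the logarithm of the normalizing constant $\prod_j\Gamma(u_j)/\Gamma(U)$. The series $\psi'(x)=\sum_{j\ge0}(x+j)^{-2}$ and comparison with an integral give $\psi'(x+1)<1/x$. This proves the claims about $\psi'$ and shows that $\kappa'(x)<0$. Finally, $\psi(x+1)-\log x\to0$ as $x\to\infty$. ∎

## B Proofs of Results in the Main Body

### B.1 Theorem 3.3

**Step 1: Constants.** Choose $\delta>0$ with $7\delta\le\eta$ and $\kappa-5\delta\ge\kappa/(1+\eta)$. Choose an integer $b\ge2$ with $\kappa(bw)\le\delta$. Put

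$$\phi(x)=\log(bx+\delta/2)+\delta/4,\qquad B=\max_{[0,1]}|\phi|,\qquad m=\lceil B^2/\delta^3\rceil.$$

By Bernstein's approximation theorem, there is $n$ such that $g(x)=\mathbb E\,\phi(\mathrm{Bin}(n,x)/n)$ is within $\delta/4$ of $\phi$ on $[0,1]$. Hence $|g|\le B$ and

$$\log(bx)\le g(x)\le\log(bx+\delta/2)+\delta/2.$$

Let $p$ be Dirichlet$(w,\dots,w)$ on $b$ labels. For a fixed label $j$,

$$\mathbb E\,e^{g(p_j)}\le(1+\delta/2)e^{\delta/2}\le e^\delta.\tag{3}$$

If instead $J$ is drawn from $p$, conditioning on $J$ raises its weight to $w+1$. Lemma A.1 gives

$$\mathbb E\,g(p_J)\ge\log b+\psi(w+1)-\psi(bw+1)=\kappa-\kappa(bw)\ge\kappa-\delta.\tag{4}$$

A *register* is a triple $\omega=(c,j,y)$. The bit $c$ records the decision, $j\in\{1,\dots,b\}$ is the label being sought, and $y$ is a binary string of length less than $mn$ recording the matches so far. Let $\Omega$ be the set of registers and put $C_0=3|\Omega|+3$.

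Let $X$ be a sum of $b|\Omega|$ independent Beta$(2w,N)$ variables. It is bounded by $b|\Omega|$ and tends to zero in probability as $N\to\infty$. We can therefore fix $N\ge w$ with

$$\mathbb E\exp\{m(\kappa+1)X/\delta\}\le e.\tag{5}$$

Let $(\lambda^0,\lambda^+,\lambda^-)$ be Dirichlet$(N,w,w)$. Choose $\rho\in(0,\delta]$ with $\mathbb P(\min(\lambda^+,\lambda^-)<\rho)\le1/4$, and put

$$\beta=\mathbb P(\lambda^+\ge1-\rho/2)>0,\qquad\alpha_0=\min(\beta/3,\delta).$$

All of these constants depend only on $w$ and $\eta$. Given $\alpha\le\alpha_0$, let $k$ be the least positive multiple of $m$ with

$$2e^{-k(\kappa-5\delta)}<\alpha/2.\tag{6}$$

This $k$ satisfies the bound in the theorem. We take $C\ge C_0/\delta$, so that $H\ge C_0/\delta$.

**Step 2: The problem.** List the registers as $\omega_1,\omega_2,\dots$ in nondecreasing order of the length of $y$, and put $t(\omega_l)=k+3l$. The action set is $\{0\}\cup\Omega$. At every state, the expert plays $\omega$ at time $t(\omega)+1$ and plays $0$ at all other times.

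There are five kinds of states. The sinks have rewards $1$ and $0$, and all other states have reward $1/2$.

1. *Sinks.* The states $\oplus$ (reward $1$) and $\ominus$ (reward $0$) are absorbing.

2. *Nodes.* These are the words of length at most $k$ over $\{1,\dots,b\}$. The empty word is the initial state.
   - At a node $u$ of length less than $k$, action $0$ leads to $uj$ with probability $p_u(j)$, where $p_u$ is Dirichlet$(w,\dots,w)$.
   - At a node $z$ of length $k$, action $0$ leads to the decision state $z^*$.
   - At any node $v$, action $\omega$ has a Dirichlet$(N,w,w)$ row on $([v,\omega],\oplus,\ominus)$. We call this row a *gate* and write $\lambda^\pm(v,\omega)$ for its masses on the sinks.

3. *Waiting states.* For each node $u$ and $1\le d\le C_0$, the state $\langle u,d\rangle$ leads to $\langle u,d-1\rangle$ under all actions, where $\langle u,0\rangle=u$.

4. *Decision states.* At $z^*$, let $c=0$ for action $0$ and $c=1$ for any other action. The next state is each sink with probability $\delta$. Otherwise, choose $i$ uniformly from $I_1$, put $\omega=(c,z_i,\emptyset)$, and move to $\langle z_{<i},\,t(\omega)-k-3\rangle$.

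5. *Relays.* All actions have the same effect at $[v,\omega]$. Write $v=uj'$ and $\omega=(c,j,y)$, and let $y'$ be $y$ followed by the bit $I(j'=j)$.
   - If $n$ does not divide $|y'|$, put $u'=u$ and $\omega'=(c,j,y')$.
   - If $|y'|=rn$ with $r<m$, choose $i$ uniformly from $I_{r+1}$, and put $u'=v_{<i}$ and $\omega'=(c,v_i,y')$.
   - In both of these cases, move to $\langle u',\,t(\omega')-t(\omega)-3\rangle$. The delay is nonnegative because $y'$ is longer than $y$.
   - If $|y'|=mn$, compute the report of Algorithm 1 from $y'$. Move to $\oplus$ if $c=0$ and the report is *common*, or if $c=1$ and it is *rare*. Otherwise move to $\ominus$.
   - If $v$ is too short for these instructions to be defined, move to $\ominus$.

The rows $p_u$ and the gates are independent, and all other rows are known. No row depends on time, since each delay is a fixed function of the registers. The problem therefore lies in $\mathcal D_w$. It has $O(b^k)$ states, which is at most $\alpha^{-C}$ for a suitable $C$.

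**Step 3: Proof of (a).** Fix any policy $\mu$. At sinks, waiting states and relays, all actions have equal value. The same holds at every state at time $\tau$. A deviation in these cases has null probability one.

Now take a node $v$ and a time $t<\tau$. Let

$$q(a)=\frac{Q^M_{\mu,t}(v,a)-1/2}{\tau-t}$$

be the expected average reward after time $t$. We claim that each action $a$ has an event $E_a$ such that:

- $\mathbb P(E_a)\ge1/2$;
- $\rho/2\le q(a)\le1-\rho/2$ on $E_a$;
- $E_a$ is independent of every gate $(v,\omega)$ with $\omega\ne a$.

Call a gate *weak* if $\min(\lambda^+,\lambda^-)<\rho$. For $a\in\Omega$ we have

$$\lambda^+(v,a)\le q(a)\le1-\lambda^-(v,a).\tag{7}$$

So we can let $E_a$ be the event that the gate $(v,a)$ is not weak.

For $a=0$, follow the trajectory down the tree until it first uses a gate, reaches a decision state, or runs out of time. Any such gate belongs to a proper descendant of $v$. Let $W$ be the probability, given $M$, of stopping at a weak gate. The distribution of the stopping place depends only on the rows $p_u$, so $\mathbb EW\le1/4$. By Markov's inequality, $E_0=\{W\le1/2\}$ has probability at least $1/2$. This event does not involve the gates at $v$.

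Given a stop other than at a weak gate, every step has expected reward in $[\rho,1-\rho]$. Indeed, rewards equal $1/2$ up to the stop, and if time remains, each sink is then entered with probability at least $\rho$. This proves the claim.

Suppose $\mu(v,t)=a$ differs from $a'=\pi(v,t)$. At least one of these actions lies in $\Omega$.

- If $a'\in\Omega$, then (7) gives $q(a)\le q(a')$ on $E_a\cap\{\lambda^+(v,a')\ge1-\rho/2\}$.
- If $a\in\Omega$, the same inequality holds on $E_{a'}\cap\{\lambda^-(v,a)\ge1-\rho/2\}$.

Either event has probability at least $\beta/2>\alpha$. So a certified policy agrees with $\pi$ outside the decision states.

Such a policy descends to a leaf $Z$ and reaches $Z^*$ at time $k+2$. Consider its continuation from any $z^*$ at that time. Until it enters a sink, it follows a fixed schedule. With current register $\omega$, it draws a child at time $t(\omega)$ and plays $\omega$ at time $t(\omega)+1$. The relay then delivers it to the next node at time $t(\omega')$.

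Every level in $I_{r+1}$ is smaller than every level in $I_r$. The child drawn in round $r$ therefore agrees with $z$ in all coordinates needed for round $r+1$. So the trajectory performs Algorithm 1 on $z$, unless the decision state or a gate sends it to a sink early. It meets no further decision state and is in a sink by time $k+C_0$. This proves (a).

**Step 4: Values at a decision state.** Let $Q_c(z)$ be the value at $(z^*,k+2)$ of an action with bit $c$. Let $F_c(z)$ be its probability of ending in $\oplus$. Both are functions of $M$, and

$$|Q_c(z)-F_c(z)H|\le C_0\le\delta H.\tag{8}$$

Define

$$G(z)=\frac1k\sum_{i=1}^kg\big(p_{z_{<i}}(z_i)\big),\qquad Y(z)=\frac mk\sum_{i=1}^kX_{z_{<i}},$$

where $X_u=\sum_{j,\omega}\big(\lambda^+(uj,\omega)+\lambda^-(uj,\omega)\big)$.

Given $M$, the rounds of an uninterrupted audit are independent. Its statistic has mean $G(z)$ and variance at most $B^2/m\le\delta^3$. By Chebyshev's inequality, it differs from $G(z)$ by $\delta$ or more with probability at most $\delta$.

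No register is used twice. Hence the gates used in a round at level $i$ put total mass at most $X_{z_{<i}}$ on the sinks. Averaging over the chosen levels and including the decision state, the probability of an interruption is at most $2\delta+Y(z)$. With (8), this gives

$$G(z)\le\kappa-4\delta,\ \ Y(z)\le\delta\quad\Longrightarrow\quad Q_0(z)\le5\delta H,\ \ Q_1(z)\ge(1-5\delta)H,\tag{9}$$

$$G(z)\ge\kappa-2\delta,\ \ Y(z)\le\delta\quad\Longrightarrow\quad Q_1(z)\le5\delta H,\ \ Q_0(z)\ge(1-5\delta)H.\tag{10}$$

**Step 5: Proof of (b).** Fix $z$. The terms of $G(z)$ are independent. The variables $X_{z_{<i}}$ are independent copies of $X$. By (3), (5) and the exponential Markov inequality,

$$\mathbb P(G(z)>\kappa-4\delta)\le e^{-k(\kappa-5\delta)},\qquad\mathbb P(Y(z)>\delta)\le e^{-k\kappa}.\tag{11}$$

By (6), the premise of (9) holds with probability greater than $1-\alpha/2$. This gives the inequalities in (b). ESRL is certified, so (a) applies to it. Its vote selects a non-expert action, and its test rejects.

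**Step 6: Proof of (c).** Each step of the descent to $Z$ uses a fresh row. The terms of $G(Z)$ are therefore independent copies of $g(p_J)$. By (4) and Chebyshev's inequality,

$$\mathbb P(G(Z)<\kappa-2\delta)\le\frac{B^2}{k\delta^2}\le\delta.$$

The leaf $Z$ is independent of the gates, so (11) and (6) give $\mathbb P(Y(Z)>\delta)\le\delta$. Thus the premise of (10) holds at $Z$ with probability at least $1-2\delta$. Since $0\le Q_c\le H$,

$$\mathbb EQ_0(Z)\ge(1-7\delta)H,\qquad\mathbb EQ_1(Z)\le7\delta H.$$

The policies $\pi$ and $\mu$ behave identically before time $k+2$. Hence

$$\mathrm{Loss}(\mu)=\mathbb E[Q_0(Z)-Q_1(Z)]\ge(1-2\eta)H.\qquad∎$$

### B.2 Theorem 3.5

**Upper bound.** For $0\le n<\tau$, the event $\{\sigma\le n+1\}$ is determined by $(M,h_n)$. If $M$ and $h_n$ were independent with their given marginals, certification and a union bound would give it probability at most $(n+1)\alpha$. Their joint law has density $e^{\iota_n}$ with respect to this product law. By Lemma 3.2, for every $y>0$,

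$$\mathbb P(\sigma\le n+1)\le\frac{9n}{4y^2}+(n+1)\alpha e^{\kappa n+y}.$$

Let $n_*=\log(1/\alpha)/\kappa$. For $n<n_*$, take $y=\kappa(n_*-n)/2$. Then $\alpha e^{\kappa n+y}=e^{-y}\le3/(4y^2)$, so

$$\mathbb P(\sigma\le n+1)\le\frac{3\tau}{y^2}=\frac{c^2}{(n_*-n)^2},\qquad c=\frac{\sqrt{12\tau}}\kappa.$$

Define $\Phi(x)=\min\{1,c^2/(n_*-x)^2\}$ for $x<n_*$, and $\Phi(x)=1$ otherwise. This function is nondecreasing. Lemma 3.1 gives

$$\mathrm{Loss}(\mu)\le\sum_{n=0}^{\tau-1}\Phi(n)\le\int_0^\tau\Phi(x)\,dx\le(\tau-n_*)_++2c.$$

Finally, $2\sqrt{12}<7$.

**Lower bound.** Fix $\eta\in(0,1/4)$ and take $\alpha_0$ and $C$ from Theorem 3.3. We show that $L_w\ge\Lambda-3\eta\tau-C'$, where $C'$ depends only on $w$ and $\eta$. Since $L_w\ge0$, we may assume $n_*<\tau$.

For $\alpha\ge\alpha_0$, the claim follows from Lemma 3.4 and $\Lambda\le\tau$.

For $\alpha<\alpha_0$, we have $k\le n_*+\eta\tau+C$. If $\tau\ge k+C$, Theorem 3.3 gives

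$$L_w\ge\tau-k-2\eta\tau\ge\Lambda-3\eta\tau-C.$$

Otherwise $\Lambda\le\eta\tau+2C$, and $L_w\ge0$ suffices. Letting $\tau\to\infty$ and then $\eta\to0$ completes the proof. ∎

### B.3 Proofs of the Other Results

*Proof of Lemma 3.1.* Fix $M$. Along the expert's trajectory, put

$$Y_t=\sum_{j<t}\bar R^M(s_j,\pi(s_j,j))+V^M_{\mu,t}(s_t),\qquad V^M_{\mu,\tau+1}=0.$$

Given $s_1,\dots,s_t$, the increment $Y_{t+1}-Y_t$ has mean $Q^M_{\mu,t}(s_t,\pi(s_t,t))-V^M_{\mu,t}(s_t)$. This is nonpositive on $\{t<\sigma\}$. By optional stopping, and because rewards lie in $[0,1]$,

$$V^M_\mu=\mathbb E[Y_1|M]\ge\mathbb E[Y_\sigma|M]\ge V^M_\pi-\mathbb E[\tau+1-\sigma\mid M].$$

The result follows from $\tau+1-\sigma=\sum_{t=1}^\tau I(\sigma\le t)$. ∎

*Proof of Lemma 3.2.* Known rows contribute nothing to $\iota_n$. For a Dirichlet row with weights $w_j$, let $n_j$ count its transitions to $j$ in $h_n$. Put $u_j=w_j+n_j$, $N=\sum_jn_j$ and $U=\sum_ju_j$. Given $h_n$, the rows are independent and Dirichlet with weights $u_j$. Also,

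$$\iota_n=\sum_{\text{rows}}\sum_jn_j\log p_j-\sum_t\log\hat p_t.$$

The last sum runs over the steps that use a Dirichlet row, and $\hat p_t$ is the predictive probability of the observed transition given the earlier states.

Let $K_n=\mathbb E[\iota_n|h_n]$. Lemma A.1 gives

$$K_n=\sum_{\text{rows}}\Big(\sum_jn_j\psi(u_j)-N\psi(U)\Big)-\sum_t\log\hat p_t,$$

$$\mathrm{Var}(\iota_n|h_n)\le\sum_{\text{rows}}\sum_{j:n_j\ge1}n_j^2\psi'(n_j)\le\sum_{\text{rows}}\sum_{j:n_j\ge1}(n_j+1)\le2n.$$

Suppose the next step uses a given Dirichlet row. It has outcome $j$ with conditional probability $u_j/U$. Using $\psi(x+1)=\psi(x)+1/x$, this outcome gives

$$K_{n+1}-K_n=\big(\kappa(u_j)-\kappa(U)\big)+\Big(\frac{n_j}{u_j}-\frac NU\Big).$$

The first bracket is at most $\kappa(w)$ by Lemma A.1. The second has conditional mean zero, because $\sum_j(u_j/U)(n_j/u_j)=N/U$. Its conditional variance is at most $1/4$, because $n_j/u_j\in[0,1]$.

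It follows that $K_n\le\kappa n+\xi_n$, where $\xi_n$ is a martingale adapted to $h_n$ with $\mathbb E\xi_n^2\le n/4$. Hence

$$\iota_n-\kappa n\le\xi_n+(\iota_n-K_n).$$

The two terms on the right are orthogonal, so their sum has second moment at most $9n/4$. Chebyshev's inequality finishes the proof. ∎

*Proof of Lemma 3.4.* Put $\delta=\eta/3$, and let $p_1,p_2,\dots$ be independent Beta$(w,w)$ variables. Jensen's inequality gives $\mathbb E\log p_1<-\log2$. By the law of large numbers, there is $r$ with

$$\mathbb P(p_1\cdots p_r\ge\theta)<\alpha_0,\qquad\text{where }\theta=\delta^22^{-r}.$$

Let $J=\lceil2^r/\delta\rceil$. Use stage states $x_1,\dots,x_J$, starting at $x_1$, and absorbing states $x_{J+1}=\oplus$ and $\ominus$. The reward is $1$ at $\oplus$ and $0$ elsewhere. The expert always plays $0$.

At $x_j$, action $0$ leads to $\ominus$ with known probability $\theta$. Action $1$ enters a chain of $r$ states. At the $i$th of these, action $0$ advances with probability $p_{j,i}$, an independent copy of $p_1$. Advancing from the last state leads to $\ominus$. All remaining outcomes enter a deterministic path that reaches $x_{j+1}$ exactly $r+1$ steps after the visit to $x_j$.

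At chain and path states, action $1$ leads to $\ominus$. Its value is zero, so ESRL never deviates there.

Let $\tau>J(r+1)$. At the time when $x_j$ is reached, its two action values are $(1-\theta)W$ and $(1-\prod_ip_{j,i})W$. Here $W$ is the continuation value at $x_{j+1}$, which is almost surely positive. Action $1$ is thus strictly better with probability greater than $1-\alpha_0>1/2$. It wins the vote and passes the test at every stage.

The expert reaches $\oplus$ with probability at least $1-J\theta\ge1-2\delta$. By independence, ESRL reaches it with expected probability $(1-2^{-r})^J\le e^{-1/\delta}\le\delta$. The loss is at least $(1-3\delta)(\tau-J(r+1))$. ∎

*Proof of Theorem 4.1.* (a) Take $R=\lceil T/\delta\rceil$ disjoint, independent copies of the problem, and start in a uniformly chosen copy. ESRL's decisions in a copy depend only on the posterior of that copy. At least $R-T$ copies receive no data and have posterior loss $L_0$. Every other copy has loss at least $-\tau$. The average is at least $L_0-2\delta\tau$.

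(b) Precede the problem by a corridor of $n_0$ zero-reward states, and delay the expert's schedule by $n_0$ steps. In the corridor, the expert's action advances and all other actions lead to a new absorbing state with zero reward. ESRL never deviates there.

A logged episode passes through the corridor with probability at most $(1-\epsilon/2)^{n_0}\le\delta/T$. With probability at least $1-\delta$, no episode does. The posterior then equals the prior and the loss is $L_0$. Otherwise the loss is at least $-\tau$.

For the last assertion, let $\delta\to0$ in (a). The reverse inequality holds because conditioning preserves $\mathcal D_w$. ∎

*Proof of Proposition 4.2.* Write $\ell=\log(1/\alpha)$. Let $N_t(s)$ count the logged episodes at $s$ at time $t$, and put $U_t(s)=(2N_t(s)+8\ell)/T$.

Given $M$, the count $N_t(s)$ is binomial with mean $Td^M_t(s)$. The event $d^M_t(s)>U_t(s)$ requires both $Td^M_t(s)>8\ell$ and $N_t(s)<Td^M_t(s)/2$. By the Chernoff bound, its conditional probability is at most $e^{-\ell}=\alpha$.

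The variable $U_t(s)$ is determined by the data. Given the data, $(s,t)$ is a mistake with probability at most $\alpha$. Therefore

$$\mathbb P\big((s_t,t)\text{ is a mistake}\big)\le\alpha\,\mathbb E\sum_sU_t(s)+\mathbb E\sum_sd^M_t(s)\,I\big(d^M_t(s)>U_t(s)\big)\le\alpha\Big(3+\frac{8S\ell}T\Big).$$

A union bound over the times up to $t$, followed by Lemma 3.1, gives the result. ∎

*Proof of Proposition 4.3.* Mistakes occur only at deviations, and a mistake at $(s,t)$ implies $H_0(s,t)$. Summing (2) over the states where $\mu$ deviates at time $t$ shows that $(s_t,t)$ is a mistake with probability at most $\alpha$. Hence $\mathbb P(\sigma\le t)\le t\alpha$. The right side of Lemma 3.1 is nonnegative, so it also bounds $(V^M_\pi-V^M_\mu)_+$. Taking expectations and summing over $t$ completes the proof. ∎
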